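\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\title{A Multi-Player Resource-Sharing Game with Independent Private Rewards: CLS-Completeness of High-Precision Equilibria and an Approximation Scheme for the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a game in which each of $m$ players selects one resource, and the random reward of a resource is split equally among those who select it. The rewards are independent, their distributions are given explicitly, and each is observed by at most one player. We first show that, for rewards with piecewise-constant densities, finding an $\epsilon$-approximate Nash equilibrium with $\epsilon$ given in binary is CLS-complete. Private information thus turns a problem with a greedy solution into one as hard as finding a mixed equilibrium of a general congestion game. For every fixed $m$, the same problem is solvable in polynomial time. We then turn to maximizing the worst-case expected utility of one player. For rewards that are finite mixtures of point masses and uniform distributions, we give a polynomial-time approximation scheme for an arbitrary number of players. We also show that no such scheme runs in time polynomial in the inverse of the error unless $\mathrm{P}=\mathrm{NP}$.
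\end{abstract}

\section{Introduction}

The game studied in this paper has $m$ players and $n$ resources. Resource $k$ carries a non-negative random reward $W_k$. The rewards are independent, and their distributions are known to everyone. Player $i$ sees the rewards in a set $\cS_i$ of resources, where $\cS_1,\dots,\cS_m$ are disjoint. The players then simultaneously pick one resource each, and any player may pick any resource. If $N_k$ players pick resource $k$, each of them receives $W_k/N_k$. For example, the resources can be communication channels, with each user able to measure only some of them before transmitting.

Wijewardena and Neely~\cite{WN23} introduced the two-player game. They showed that best responses reach an $\epsilon$-approximate Nash equilibrium in $\mathcal{O}(1/\epsilon)$ iterations, and they gave an algorithm that maximizes the worst-case expected utility of one player. They proposed the game above, which they call the case with no common information, as future work, and pointed to the worst-case utility as the difficulty. Their later paper~\cite{WN24} treats many players when nobody observes a reward.

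Without observations both problems are easy. An equilibrium is obtained by placing the players one at a time on the currently best resource, and the worst-case behavior of the opponents is also found greedily~\cite{WN24}. One might expect independent private information to change little, since the players have the same options and the same payoff rule, and no network is available in which to encode a hard problem. We show that both problems become hard, and we determine how well they can be approximated. Our contributions are as follows.

\begin{itemize}
\item When the observed rewards have piecewise-constant densities and $\epsilon$ is given in binary, finding an $\epsilon$-approximate Nash equilibrium is CLS-complete (Theorem~\ref{thm:cls}). Hence the polynomial dependence of best-response algorithms on $1/\epsilon$ cannot be replaced by a polynomial dependence on $\log(1/\epsilon)$, unless all of CLS is solvable in polynomial time. For each fixed $m$, including the case $m=2$ of~\cite{WN23}, it can be (Theorem~\ref{thm:fixed}).
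\item When the rewards are finite mixtures of point masses and uniform distributions, maximizing the worst-case expected utility has a deterministic polynomial-time approximation scheme, with $m$ part of the input (Theorem~\ref{thm:ptas}). The output is an equiprobable mixture of the threshold strategies of~\cite{WN23}.
\item Unless $\mathrm{P}=\mathrm{NP}$, the worst-case problem has no fully polynomial-time approximation scheme, either for the value or for a strategy. This holds with finitely supported rewards and a single informed player (Theorem~\ref{thm:nofptas}).
\end{itemize}

Two ideas drive the equilibrium result. First, a player who takes the largest of several independent rewards can carry an arbitrary weighted graph. We reserve a narrow range of values for each pair of that player's resources, so that the two compete closely only in this range. The width of the range sets the weight of the edge. Second, players with identical preferences can be forced onto prescribed resources in every equilibrium. We make them leave their own resources with geometrically decreasing probabilities, after which their destinations are determined one by one.

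\subsection{Background on Resource-Sharing Games}

Resource-sharing games, or congestion games, have an exact potential~\cite{Ros73}. In the singleton case with complete information, a pure equilibrium can be found in polynomial time~\cite{Ieong05}. The work of~\cite{GMT08} gives a polynomial-time algorithm for identical parallel links when the private information consists of independent traffic demands. The work of~\cite{ZNX21} studies the complexity of designing optimal signals in singleton games, whereas we ask for an arbitrary equilibrium under given information.

The class CLS was introduced in~\cite{DP11} and equals $\mathrm{PPAD}\cap\mathrm{PLS}$~\cite{FGHS23}. Its complete problems include mixed equilibria of general congestion games~\cite{BR21} and of network coordination games~\cite{APY26}, as well as Karush--Kuhn--Tucker (KKT) points of quadratic programs over a box~\cite{FGHS24}. We reduce from the last problem. The games of~\cite{BR21,APY26} specify who interacts with whom through strategy sets or a graph, and our game has neither. PPAD-hardness is known for first-price auctions with independent values under special tie-breaking rules~\cite{CP23}, and for anonymous games with player-specific payoffs~\cite{CDO15,Liu26}. Geometrically separated probabilities also appear in~\cite{CDO15}, where they let payoff functions tell players apart.

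Our approximation scheme borrows the rounding of sizes from scheduling~\cite{HS87}, the Poisson treatment of small probabilities from anonymous games~\cite{DP15}, and the discretization of an expected maximum from~\cite{Chen16,SS21}. Its outer loop adapts the virtual queue method of~\cite{WN23} to an approximate adversary.

\subsection{Notation}

Sets are calligraphic, and vectors and matrices are bold. We write $[a:b]=\{a,\dots,b\}$ and $z_+=\max\{z,0\}$. The Euclidean projection onto $\mathcal{K}$ is $\Pi_{\mathcal{K}}$.

\section{Formulation}

The set $[1:n]$ is partitioned into $\cS_1,\dots,\cS_m,\mathcal{C}$, where nobody observes the rewards in $\mathcal{C}$. Rewards seen by all players can be included by conditioning on them, as in~\cite{WN23}. Each $W_k$ is a finite mixture of point masses and uniform distributions on intervals, with rational parameters written in binary. We assume $E_k=\E\{W_k\}>0$.

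A strategy of player $i$ is a measurable rule that chooses a resource $\alpha^i$ from the observations $(W_k)_{k\in\cS_i}$ and private randomness. We say that player $i$ \emph{visits} $k$ if $\alpha^i=k\notin\cS_i$. Define
\begin{equation}
p^i_k=\Pr\{\alpha^i=k\},\qquad q_k=\E\{W_k\mathbf{1}_{\{\alpha^i=k\}}\}\ \text{ for } k\in\cS_i,
\end{equation}
and let $q_k=0$ for $k\in\mathcal{C}$. The actions of different players are independent, and $1/(1+N)=\int_0^1(1-t)^N dt$. Hence, conditioned on the observations of player $i$, the expected utility of choosing $k$ is $c^i_kW_k$ if $k\in\cS_i$ and $c^i_k$ otherwise, where
\begin{equation}\label{eq:c}
c^i_k=\begin{cases}
\int_0^1\prod_{j\ne i}(1-p^j_kt)\,dt & \text{if } k\in\cS_i,\\[1mm]
\int_0^1(E_k-q_kt)\prod_{j\ne i:\,k\notin\cS_j}(1-p^j_kt)\,dt & \text{if } k\notin\cS_i.
\end{cases}
\end{equation}
We call this conditional utility the \emph{score} of $k$. A best response picks a resource of highest score. The \emph{regret} of a player is the expected utility gained by switching to a best response. A profile is an $\epsilon$-approximate Nash equilibrium if every regret is at most $\epsilon$.

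\section{Computing the $\epsilon$-Approximate Nash Equilibrium}

In this section the rewards are scaled to lie in $[0,2]$. The observed rewards have no point masses, so their densities are piecewise constant.

\begin{lemma}\label{lem:basic}
The function $H=\E\{\sum_kW_k\sum_{l=1}^{N_k}1/l\}$ is an exact potential, and $0\le H\le 2m$. Moreover, if two profiles satisfy $\sum_j\Pr\{\alpha^j\ne\tilde\alpha^j\}\le\lambda$, then their coefficients $c^i_k$, and also their scores, differ by at most $2\lambda$.
\end{lemma}
\begin{proof}
For each realization, the expression inside the expectation is Rosenthal's potential~\cite{Ros73}, which lies in $[0,2m]$. For the second claim, $c^i_k$ is the expectation of a variable in $[0,1]$ if $k\in\cS_i$ and in $[0,2]$ otherwise. This variable is the same for both profiles unless some action differs.
\end{proof}

To describe solutions finitely, we use \emph{smoothed threshold strategies}. Such a strategy has parameters $\eta>0$, $s_k\in[1/m,1]$ for $k\in\cS_i$, and $s_k\in[0,2]$ for $k\notin\cS_i$. It gives resource $k$ the index $s_kW_k$ if $k\in\cS_i$ and $s_k+\eta\xi_k$ otherwise, where the $\xi_k$ are private independent uniform variables on $[0,1]$. It picks the largest index.

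\medskip
\noindent\textbf{(P1):} Given the game and a rational $\epsilon>0$ in binary, find smoothed threshold strategies, with rational parameters of polynomial length, that form an $\epsilon$-approximate Nash equilibrium.
\medskip

\begin{theorem}\label{thm:cls}
(P1) is CLS-complete, even when every reward is observed by exactly one player.
\end{theorem}

The hardness does not depend on how strategies are represented. Our reduction uses only the probabilities $p^i_k$ of an arbitrary $\epsilon$-approximate equilibrium. We begin with membership.

\begin{lemma}\label{lem:member}
(P1) belongs to CLS. It can be solved in time polynomial in the input length and $1/\epsilon$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:member}.
\end{proof}

\subsection{Constructing the hard game}

Given a symmetric rational matrix $\vec M$ and a rational vector $\vec b$, let $\vec G(\vec x)=\vec b-\vec M\vec x$. A vector $\vec x\in[0,1]^N$ is a \emph{$\zeta$-KKT point} if, for all $i$,
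\begin{equation}
x_i<1\ \Rightarrow\ G_i(\vec x)\le\zeta,\qquad x_i>0\ \Rightarrow\ G_i(\vec x)\ge-\zeta.
\end{equation}
Finding such a point, with $\zeta\in(0,1]$ given in binary, is CLS-complete~\cite{FGHS24}.

\begin{lemma}\label{lem:positive}
This problem remains CLS-hard when $N\ge2$, $0<M_{ij}\le1$ and $|b_i|\le1$ for all $i,j$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:positive}.
\end{proof}

Fix such an instance. The game has $m=N+1$ players, namely a \emph{host} and \emph{guests} $1,\dots,N$. Let $M_{\min}$ be the smallest entry of $\vec M$, and set
\begin{equation}\label{eq:param}
\begin{gathered}
\rho_i=0.9^{50i},\qquad \bar c_i=1-\frac{\rho_i}{2},\qquad \beta=\frac{\rho_NM_{\min}}{100N^2},\qquad w_0=\frac{\beta^2}{4},\qquad \psi=\frac{\zeta}{2N+1},\\
\tau=\min\Big\{\frac{w_0}{2},\frac{\psi}{8N}\Big\},\qquad \delta=\frac{\psi\tau\beta}{40N^2},\qquad \epsilon=\frac{\delta^2}{16m},\qquad D_i=\sum_{l=1}^N\frac{\bar c_l}{\bar c_i}M_{il}.
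\end{gathered}
\end{equation}
Notice that $\rho_1<1/100$, $\rho_{i+1}<\rho_i/100$ and $0<D_i\le2N$.

\subsubsection{Resources of the host}
The host observes the \emph{main} resources $0,1,\dots,N$. The reward $W_0$ is uniform on $[1.4,1.5]$. Number the pairs $\{j,k\}\subset[1:N]$ by $e=1,\dots,\binom N2$, and give pair $e$ the \emph{level} $z_e=1.6+0.4e/N^2$. Resource $k\ge1$ is at each of the $N-1$ levels whose pair contains $k$ with probability $\beta$. With the remaining probability it is \emph{ordinary}, and $W_k$ is then uniform on $[0.9+\rho_k/10,\,1.1+\rho_k/10]$.

Write $Y_k=\bar c_kW_k$, and consider the pair $e=\{j,k\}$ with $j<k$. When $k$ is at level $e$, $Y_k$ is uniform on $[z_e-w_0,z_e+w_0]$. When $j$ is at level $e$, $Y_j$ is uniform on $[z_e-w_e,z_e+w_e]$, where
\begin{equation}\label{eq:width}
w_e=\frac{\beta^2P_e\mu_e}{2\bar c_j\bar c_kM_{jk}},\qquad \mu_e=z_e^2+\frac{w_0^2}{3}.
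\end{equation}
Here $P_e$ is the probability that no main resource other than $j$ and $k$ is at a level above $e$, which does not depend on the widths. Since $P_e\in[1/2,1]$ and $\mu_e\in[2,4]$, we have
\begin{equation}\label{eq:wbound}
2w_0\le w_e\le3\beta^2/M_{\min}\le\beta.
\end{equation}
All main rewards lie in $[0.9,2]$.

For $\vec c=(c_1,\dots,c_N)$, let $q_i(\vec c)$ be the value of $q_i$ when the host picks the largest of $W_0,c_1W_1,\dots,c_NW_N$. Define $\bar\theta_i=E_i-q_i(\bar{\vec c})/2$, which lies in $[0.99,1.01]$.

\subsubsection{Resources of the guests}
Guest $i$ observes $50i$ \emph{lotteries} and one \emph{gauge}. A lottery holds a \emph{prize}, uniform on $[1.9,2]$, with probability $0.1$, and is otherwise uniform on $[0,0.1]$. Thus guest $i$ has no prize with probability $\rho_i$. The gauge is \emph{active} with probability $\tau/\rho_i\le0.1$, in which case its reward is
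\begin{equation}\label{eq:gauge}
V_i=\bar\theta_i+\frac{\tau}{4}(b_i-D_iU_i)\in[0.9,1.1],
\end{equation}
with $U_i$ uniform on $[0,1]$. An inactive gauge is uniform on $[0,0.1]$. Every lottery and gauge has mean less than $1/4$.

All these numbers are rational and computable in polynomial time.

\subsection{Equilibria of the hard game}

Call a profile \emph{$\delta$-supported} if, almost surely, each player picks a resource whose score is within $\delta$ of the highest score.

\begin{lemma}\label{lem:assign}
In every $\delta$-supported profile, the following hold almost surely. Nobody visits a lottery or a gauge. A guest who has a prize picks a prize. Otherwise, guest $i$ picks main resource $i$ if the gauge is inactive, and picks either main resource $i$ or the gauge if it is active.
\end{lemma}
\begin{proof}
Each player faces $N$ others, and there are $N+1$ main resources. On one of them, the expected number of other players is below $1$. By Jensen's inequality its score is at least $0.9/2$. Hence nobody visits a lottery or a gauge, and no guest picks an observed reward of at most $0.1$.

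A prize therefore has score at least $1.9$, while every other score of a guest is at most $1.5$. Hence prizes are taken, and guest $i$ picks a main resource with probability between $\rho_i-\tau\ge0.9\rho_i$ and $\rho_i$.

It follows that all coefficients $c_k$ of the host's resources exceed $1-\sum_i\rho_i>0.98$. The host then prefers resource $0$ to every ordinary resource by more than $\delta$. So the host never picks an ordinary resource, and picks resource $0$ with probability at least $1-N^2\beta$. The score of resource $0$ for a guest is thus at most $0.75+2N^2\beta<1$.

Fix a guest $i$ and a resource $k\in[1:N]$. Let $\omega_k$ be the probability that some other guest picks $k$. Resource $k$ is ordinary with probability at least $1-N\beta$, and the actions of the guests are independent of $W_k$. Hence the score of $k$ for guest $i$ satisfies
\begin{equation}\label{eq:ladder}
\Big(1+\frac{\rho_k}{10}\Big)(1-\omega_k)-2N\beta\ \le\ c^i_k\ \le\ \Big(1+\frac{\rho_k}{10}\Big)\Big(1-\frac{\omega_k}{2}\Big)+2N\beta.
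\end{equation}
Assume by induction that each guest $j<i$ visits only resource $j$. We apply \eqref{eq:ladder} in three cases.
\begin{itemize}
\item For $k=i$ we have $\omega_i\le\sum_{j>i}\rho_j\le\rho_i/99$, so $c^i_i\ge1+0.08\rho_i-2N\beta$.
\item For $k<i$ we have $\omega_k\ge0.9\rho_k$, so $c^i_k\le1+2N\beta$.
\item For $k>i$ we have $c^i_k\le1+0.001\rho_i+2N\beta$.
\end{itemize}
Since $4N\beta\le0.02\rho_i$, resource $i$ beats every other main resource by more than $0.05\rho_i>\delta$. Hence guest $i$ visits only resource $i$.
\end{proof}

By Lemma~\ref{lem:assign}, guest $i$ visits resource $i$ with probability
\begin{equation}\label{eq:x}
p^i_i=\rho_i-\tau x_i,
\end{equation}
where $x_i\in[0,1]$ is the probability of picking the gauge, conditioned on having no prize and an active gauge. The next lemma shows how the host transmits the matrix $\vec M$ to the guests.

\begin{lemma}\label{lem:host}
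In every $\delta$-supported profile, the score $\theta_i$ of resource $i$ for guest $i$ satisfies
\begin{equation}
\Big|\theta_i-\bar\theta_i+\frac{\tau}{4}\big(D_ix_i-(\vec M\vec x)_i\big)\Big|\le N\tau^2+\frac{4N^2\delta}{\beta}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:c} and Lemma~\ref{lem:assign}, we have $\theta_i=E_i-q_i/2$. The host's coefficients are $c_0=1$ and $c_k=\bar c_ku_k$ for $k\ge1$, where
\begin{equation}
u_k=1+\frac{\tau x_k}{2\bar c_k}\in[1,1+\tau].
\end{equation}
The host's score for $k\ge1$ is therefore $u_kY_k$.

First suppose that the host responds exactly. By \eqref{eq:wbound}, a score at level $e$ lies within $2\beta$ of $z_e$. These ranges are disjoint and lie above $1.5$. So the host picks resource $0$ if no level is occupied, and otherwise picks a resource at the highest occupied level. The choice depends on $\vec x$ only when both members of a pair $e=\{j,k\}$, $j<k$, are at level $e$ and no resource is higher. This event has probability $\beta^2P_e$.

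On this event, $k$ wins when $Y_j<\nu Y_k$, where $\nu=u_k/u_j$. Since $|\nu-1|\le\tau\le w_0/2$ and $w_e\ge2w_0$, the point $\nu Y_k$ lies in the range of $Y_j$. Conditioned on the event, we obtain
\begin{align}
\E\{Y_k\mathbf{1}_{\{k\text{ wins}\}}\}&=\frac{\nu\mu_e-z_e(z_e-w_e)}{2w_e},&
\E\{Y_j\mathbf{1}_{\{j\text{ wins}\}}\}&=\frac{(z_e+w_e)^2-\nu^2\mu_e}{4w_e}.
\end{align}
By \eqref{eq:width}, the pair $e$ contributes $\bar c_jM_{jk}(\nu-1)$ to $q_k(\vec c)-q_k(\bar{\vec c})$, and it contributes $-\bar c_kM_{jk}(\nu^2-1)/2$ to $q_j(\vec c)-q_j(\bar{\vec c})$. Both $\nu-1$ and $(\nu^2-1)/2$ are within $2\tau^2$ of $u_k-u_j$. Hence, up to an error of $2N\tau^2$, the difference $q_i(\vec c)-q_i(\bar{\vec c})$ equals
\begin{equation}
\sum_{l\ne i}\bar c_lM_{il}(u_i-u_l)=\frac{\tau}{2}\big(D_ix_i-(\vec M\vec x)_i\big).
\end{equation}

Finally, the actual strategy of the host differs from the exact response only if two of the $N+1$ main scores are within $\delta$ of each other. These scores are independent, with densities at most $\beta/(2w_0)=2/\beta$. So this has probability at most $4N^2\delta/\beta$, and $|q_i-q_i(\vec c)|\le8N^2\delta/\beta$. Substituting in $\theta_i=E_i-q_i/2$ proves the lemma.
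\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cls}]
By Lemma~\ref{lem:member}, only hardness remains. Take any $\epsilon$-approximate equilibrium of the game above. Whenever a player picks a resource whose score is more than $\delta/2$ below the highest, replace this choice by a best one. By Markov's inequality, the action of each player changes with probability at most $2\epsilon/\delta=\delta/(8m)$. By Lemma~\ref{lem:basic}, every score changes by at most $\delta/4$. The new profile is therefore $\delta$-supported. Let $\vec x$ be its vector from \eqref{eq:x}.

Condition on guest $i$ having no prize and an active gauge. The guest picks the gauge if $V_i-\theta_i>\delta$, and picks resource $i$ if $V_i-\theta_i<-\delta$. By \eqref{eq:param},
\begin{equation}
\frac{4}{\tau}\Big(N\tau^2+\frac{4N^2\delta}{\beta}+\delta\Big)\le\psi.
\end{equation}
Combining this with \eqref{eq:gauge} and Lemma~\ref{lem:host}, the guest picks the gauge if
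\begin{equation}
G_i(\vec x)+D_i(x_i-U_i)>\psi,
\end{equation}
and picks resource $i$ if the left side is less than $-\psi$.

Suppose that $G_i(\vec x)>\psi$. Then the gauge is picked whenever $U_i$ is below a threshold strictly larger than $x_i$. The probability of picking the gauge is $x_i$, so $x_i=1$. In the same way, $G_i(\vec x)<-\psi$ forces $x_i=0$. Thus $\vec x$ is a $\psi$-KKT point.

From the original profile, compute $\hat x_i=(\rho_i-p^i_i)/\tau$. Then $|\hat x_i-x_i|\le\delta/(8m\tau)\le\psi$. Replace each $\hat x_i\le\psi$ by $0$ and each $\hat x_i\ge1-\psi$ by $1$, and call the result $\vec x'$. We have $|x'_i-x_i|\le2\psi$. Also, $x'_i>0$ implies $x_i>0$, and $x'_i<1$ implies $x_i<1$. Since $(2N+1)\psi=\zeta$, the vector $\vec x'$ is a $\zeta$-KKT point. Lemma~\ref{lem:positive} completes the proof.
\end{proof}

\subsection{A fixed number of players}

The reduction needs many players, as the following theorem shows.

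\begin{theorem}\label{thm:fixed}
For every fixed $m$, (P1) can be solved in time polynomial in the length of the game and $\log(1/\epsilon)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\section{Worst-Case Expected Utility}

We now take the view of player $1$, who assumes nothing about the \emph{opponents} $2,\dots,m$. Point masses are allowed in this section. Unless stated otherwise, the rewards are scaled so that $\max_kE_k=1$.

Describe a strategy of player $1$ by the vector $\vec x$ with $x_k=\E\{W_k\mathbf{1}_{\{\alpha^1=k\}}\}$, and let $\mathcal{G}\subset[0,1]^n$ be the set of these vectors. Describe a profile of the opponents by the vector $\vec h$ with
\begin{equation}\label{eq:h}
h_k=\int_0^1(1-\pi_kt)\prod_{j\ge2:\,k\notin\cS_j}(1-p^j_kt)\,dt,
\end{equation}
where $\pi_k=q_k/E_k$ if an opponent observes $k$, and $\pi_k=0$ otherwise. Let $\mathcal{H}\subset[1/m,1]^n$ be the set of these vectors. By \eqref{eq:c}, the expected utility of player $1$ is $\vec h^{\top}\vec x$. The problem is
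\begin{equation}
\text{\textbf{(P2):}}\qquad\text{maximize}\quad f(\vec x)=\inf_{\vec h\in\mathcal{H}}\vec h^{\top}\vec x\qquad\text{subject to}\quad\vec x\in\mathcal{G}.
\end{equation}
Its optimal value satisfies $f^{\mathrm{opt}}\ge1/m$. Giving the opponents shared randomness replaces $\mathcal{H}$ by its convex hull and does not change $f$.

For $m=2$, the minimizing $\vec h$ is explicit~\cite{WN23}. For larger $m$, the opponents must decide jointly how often each leaves its own resources and where it goes. The following lemma is the main step.

\begin{lemma}\label{lem:oracle}
Given rational $\vec\gamma\in[0,1]^n$ and $\eps\in(0,1)$, one can compute $\vec h\in\mathcal{H}$ such that $\vec h^{\top}\vec\gamma\le(1+\eps)\inf_{\vec h'\in\mathcal{H}}\vec h'^{\top}\vec\gamma$. The time is $(mn/\eps)^{\mathcal{O}(1/\eps^2)}$ times a polynomial in the input length.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:oracle}.
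\end{proof}

\subsection{Solving (P2)}

For $\vec Q\ge0$, let $g_{\vec Q}$ be the threshold strategy that picks the largest of the numbers $Q_kW_k$ for $k\in\cS_1$ and $Q_kE_k$ for $k\notin\cS_1$, with ties going to the lowest index. Its vector maximizes $\vec Q^{\top}\vec x$ over $\mathcal{G}$ and is computable in polynomial time by integrating piecewise polynomials. Let $1/\eps\ge2$ be an integer, and set $\eta=\eps/(8mn)$ and $T=1/\eta^2$.

\begin{algorithm}
Initialize $\vec\gamma(1)=\vec Q(1)=\vec 0$\\
\For{$t\in[1:T]$}{
Obtain $\vec h(t)$ by applying Lemma~\ref{lem:oracle} to $\vec\gamma(t)$\\
Compute the vector $\vec x(t)$ of the strategy $g_{\vec Q(t)}$\\
Round $\vec h(t)$ and $\vec x(t)$ down to multiples of $\eta$, giving $\tilde{\vec h}(t)$ and $\tilde{\vec x}(t)$\\
$\vec\gamma(t+1)=\Pi_{[0,1]^n}\big(\vec\gamma(t)+\eta(\tilde{\vec h}(t)-\vec Q(t))\big)$\\
$\vec Q(t+1)=\Pi_{[0,2]^n}\big(\vec Q(t)+\eta(\vec\gamma(t)-\tilde{\vec x}(t))\big)$
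}
Output the equiprobable mixture of $g_{\vec Q(1)},\dots,g_{\vec Q(T)}$
\caption{Approximation scheme for (P2)}\label{algo}
\end{algorithm}

\begin{theorem}\label{thm:ptas}
The strategy produced by Algorithm~\ref{algo} has expected utility at least $(1-2\eps)f^{\mathrm{opt}}$ against every profile of the opponents. The running time is $(mn/\eps)^{\mathcal{O}(1/\eps^2)}$ times a polynomial in the input length. A number in $[(1-2\eps)f^{\mathrm{opt}},(1+\eps)f^{\mathrm{opt}}]$ is computable within the same time.
\end{theorem}
\begin{proof}
All entries of $\vec\gamma(t)$ and $\vec Q(t)$ are multiples of $\eta^2$, so the running time follows from Lemma~\ref{lem:oracle}.

Both updates are online gradient steps. On a convex set of diameter $D$, with gradients of norm at most $G$, the average regret of such steps is at most $D^2/(2\eta T)+\eta G^2/2$~\cite{Zin03}. This gives $2.5n\eta$ for each update. Fix $\vec x^*\in\mathcal{G}$ and $\vec h\in\mathcal{H}$, and let $\vec Q=(1+\eps)\vec h\in[0,2]^n$. Including the rounding errors, we have
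\begin{align}
\frac1T\sum_t(\vec h(t)-\vec Q(t))^{\top}(\vec x^*-\vec\gamma(t))&\le3.5n\eta,\label{eq:reg1}\\
\frac1T\sum_t(\vec\gamma(t)-\vec x(t))^{\top}(\vec Q-\vec Q(t))&\le4.5n\eta.\label{eq:reg2}
\end{align}
The output has the vector $\bar{\vec x}=\frac1T\sum_t\vec x(t)$, and
\begin{align}
\vec Q^{\top}\bar{\vec x}
&\ge_{(a)}\frac1T\sum_t\big[(\vec Q-\vec Q(t))^{\top}\vec\gamma(t)+\vec Q(t)^{\top}\vec x(t)\big]-4.5n\eta\nonumber\\
&\ge_{(b)}\frac1T\sum_t\big[(\vec h(t)-\vec Q(t))^{\top}\vec\gamma(t)+\vec Q(t)^{\top}\vec x^*\big]-4.5n\eta\nonumber\\
&\ge_{(c)}\frac1T\sum_t\vec h(t)^{\top}\vec x^*-8n\eta\ \ge\ f(\vec x^*)-\frac{\eps}{m},
\end{align}
where (a) is \eqref{eq:reg2}, (b) uses Lemma~\ref{lem:oracle} and the optimality of $\vec x(t)$ for $\vec Q(t)$, and (c) is \eqref{eq:reg1}. Since $\vec x^*$ and $\vec h$ are arbitrary and $f^{\mathrm{opt}}\ge1/m$, we get $(1+\eps)f(\bar{\vec x})\ge(1-\eps)f^{\mathrm{opt}}$. This proves the first claim. For the last claim, apply Lemma~\ref{lem:oracle} with $\vec\gamma=\bar{\vec x}$.
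\end{proof}

\subsection{Can the running time be polynomial in $1/\eps$?}

\begin{theorem}\label{thm:nofptas}
Unless $\mathrm{P}=\mathrm{NP}$, no algorithm running in time polynomial in the input length and $1/\eps$ approximates $f^{\mathrm{opt}}$ within a factor $1\pm\eps$, or finds the choice probabilities of a strategy that guarantees $(1-\eps)f^{\mathrm{opt}}$. This holds even if the rewards have finite support and only one opponent observes anything.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nofptas}.
\end{proof}

\section{Conclusions}

We have classified both problems of~\cite{WN23} for many players with independent rewards and no common information. With piecewise-constant densities, an approximate equilibrium can be found in time polynomial in $1/\epsilon$. At high precision the problem is CLS-complete, although it is polynomial for each fixed number of players. The worst-case problem has a polynomial-time approximation scheme, and no fully polynomial one unless $\mathrm{P}=\mathrm{NP}$.

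Our equilibrium reduction uses continuous rewards and players who observe many resources. It does not settle the cases of finitely supported rewards or of one observed resource per player. Neither of our algorithms covers general overlapping observation sets, where the actions are no longer independent.

\appendices

\section{Proof of Lemma~\ref{lem:member}}\label{app:member}

Set $\eta=\epsilon/4$ and $\lambda=\epsilon/16$. Let $\vec s=(\vec s^1,\dots,\vec s^m)$ range over the box of parameters, and let $\vec c(\vec s)$ be the resulting coefficients \eqref{eq:c}. Then $\vec c$ maps the box into itself, and $\vec c^i(\vec s)$ does not depend on $\vec s^i$.

The indices of a player are independent and have piecewise-linear distribution functions. Hence $p^i_k$, $q_k$, $\vec c(\vec s)$ and all regrets are exactly computable in polynomial time. So is
\begin{equation}
H=\sum_k\int_0^1\frac1t\Big(E_k-(E_k-q_kt)\prod_{j:\,k\notin\cS_j}(1-p^j_kt)\Big)dt.
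\end{equation}
If $\lVert\vec c^i(\vec s)-\vec s^i\rVert_\infty\le\lambda$, then each index is within $2\lambda$ of the score, apart from noise in $[0,\eta]$. The regret of player $i$ is then at most $4\lambda+\eta=\epsilon/2$.

Let $B$ bound the densities of the observed rewards. Every index has density at most $B'=\max\{mB,1/\eta\}$. Changing $\vec s^i$ by at most $\kappa$ in each entry changes the action only if two indices are within $4\kappa$ of each other, which has probability at most $4n^2B'\kappa$. By Lemma~\ref{lem:basic}, $\vec c$ is Lipschitz in the supremum norm with constant $8mn^2B'$. For a polynomial-time computable self-map of a box whose Lipschitz constant has polynomial bit length, finding a point moved by at most $\lambda$ is in PPAD~\cite{EY10}. Hence (P1) is in PPAD.

Now restrict $\vec s$ to a rational grid of mesh at most $\lambda$. If some player has regret above $\epsilon$, take the first such player $i$ and replace $\vec s^i$ by a grid point within $\lambda$ of $\vec c^i(\vec s)$. The potential $H$ rises by more than $\epsilon/2$, so the integer $\lfloor2H/\epsilon\rfloor$ rises. This places (P1) in PLS, and hence in CLS by~\cite{FGHS23}. The process stops within $4m/\epsilon$ steps.

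\section{Proof of Lemma~\ref{lem:positive}}\label{app:positive}

Multiplying $\vec M$, $\vec b$ and $\zeta$ by the same positive number does not change the solutions. Start from an instance with $d$ variables, scaled so that $|M_{ij}|\le1/2$ and $\zeta\le1$. Add a variable $y\in[0,1]$, put $\ell=\sum_ix_i+3dy-2d$, and consider the instance given by the gradient of
\begin{equation}
\vec b^{\top}\vec x-\tfrac12\vec x^{\top}\vec M\vec x-\tfrac12\ell^2.
\end{equation}
Its matrix has the positive entries $M_{ij}+1$, $3d$ and $9d^2$. The partial derivatives are $G_i(\vec x)-\ell$ and $-3d\ell$.

Take a $(\zeta/2)$-KKT point. If $y=0$ then $\ell\le-d$, and if $y=1$ then $\ell\ge d$. Both cases violate the condition for $y$. Hence $0<y<1$ and $|3d\ell|\le\zeta/2$, so $\vec x$ is a $\zeta$-KKT point of the original instance. A final scaling gives the stated bounds.

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

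Viewed as maps from observations to the probability simplex, the strategies of a player form a weakly compact set in $L^2$. So the achievable vectors $(\vec p,\vec q)$ form a compact set, and $H$ attains its maximum. Starting at a maximizer, let each player in turn switch to the best response that breaks ties by lowest index. The profile remains a maximizer. We obtain an exact equilibrium in which each player $i$ visits at most one resource $k_i$, which has the highest score outside $\cS_i$.

Enumerate the at most $n^m$ choices of $(k_i)$. Take as unknowns the visiting probabilities $r_i\in[0,1]$ and the scores $\theta_i$ of the resources $k_i$. If $\cS_i=[1:n]$, set $r_i=\theta_i=0$ and omit the conditions involving $k_i$. For $k\in\cS_i$, the coefficient $c^i_k\ge1/m$ is a polynomial in $\vec r$. Let $F_k$ be the distribution function of $W_k$. Since the observed rewards have no point masses, the equilibria of this form correspond to the solutions of
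\begin{equation}\label{eq:system}
r_i=\prod_{k\in\cS_i}F_k(\theta_i/c^i_k),\qquad\theta_i=c^i_{k_i}\ge c^i_k\quad\text{for all }k\notin\cS_i,
\end{equation}
where in \eqref{eq:c} we substitute, for each $j$ and $k\in\cS_j$,
\begin{equation}
q_k=\int_{\theta_j}^\infty\frac{y}{(c^j_k)^2}F'_k(y/c^j_k)\prod_{l\in\cS_j\setminus\{k\}}F_l(y/c^j_l)\,dy.
\end{equation}

For each $i$, fix the weak order of $\theta_i$ and the numbers $c^i_kw$, where $k\in\cS_i$ and $w$ is a breakpoint of $F_k$. After clearing positive denominators, \eqref{eq:system} becomes a polynomial system in $2m$ variables, of polynomial degree and bit length. With a fixed number of variables, one can list the realizable sign patterns of a family of polynomials, and approximate a point realizing each pattern to any requested number of bits, in polynomial time~\cite{BPR06}. Applying this first to the orders and then to \eqref{eq:system}, we approximate the coefficients of an exact equilibrium.

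With $B$ as in Appendix~\ref{app:member}, let $\eta=\min\{\min_kE_k/(3m),\ \epsilon/(24m^2n^2B)\}$. Choose admissible rational $s^i_k$ within $\eta$ of $c^i_k$ for $k\in\cS_i\cup\{k_i\}$, and let $s^i_k=0$ otherwise. Since $\theta_i\ge3\eta$, player $i$ still visits only $k_i$. The action differs from the equilibrium action only if two scores in $\cS_i\cup\{k_i\}$ are within $4\eta$ of each other. At least one of the two has density at most $mB$, so this has probability at most $4mn^2B\eta\le\epsilon/(6m)$. By Lemma~\ref{lem:basic}, the scores change by at most $\epsilon/3$. Every regret is therefore at most $2\epsilon/3+2\epsilon/(6m)\le\epsilon$.

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

It suffices to obtain the ratio $1+\mathcal{O}(\eps)$ when $1/\eps$ is an integer of at least $10$. Call $\vec h^{\top}\vec\gamma$ the \emph{cost} of a profile. By \eqref{eq:h}, the cost is non-increasing in each $\pi_k$ and each visiting probability. It is also affine in the visiting probabilities of any one opponent. Hence we may compare only with profiles in which each opponent visits at most one resource.

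\subsection{Rounding the visits}

Let $a_0=\eps/m$, and let $a_1,\dots,a_L$ be the multiples of $\eps^2$ in $[\eps,1-\eps]$. A \emph{load} is a vector $\vec\nu$ of $L+1$ non-negative integers with $\sum_la_l\nu_l\le m-1$. There are $(m/\eps)^{\mathcal{O}(1/\eps^2)}$ loads. Define
\begin{equation}
P_{\vec\nu}(t)=\prod_{l=0}^L(1-a_lt)^{\nu_l}.
\end{equation}
Let $\mathcal{R}$ consist of the \emph{small} values, which are the multiples of $a_0$ in $[0,\eps)$, and the \emph{large} values $a_1,\dots,a_L$. Let $\vec\sigma(r)$ be $r/a_0$ times the $0$-th unit vector if $r$ is small, and the $l$-th unit vector if $r=a_l$ is large.

A \emph{plan} gives each resource $k$ a load $\vec\nu^k$, and gives each opponent $i$ a number $r_i\in\mathcal{R}$ and a \emph{home rule}. The home rule uses the observations of $i$ either to pick a resource in $\cS_i$ or to abstain, and it must abstain with probability at least $r_i$. With $\bar{\vec\nu}=\sum_i\vec\sigma(r_i)$, we require
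\begin{equation}\label{eq:plan}
\sum_{k}\vec\nu^k\le\bar{\vec\nu},\qquad\sum_{k\in\cS_i}\vec\nu^k\le\bar{\vec\nu}-\vec\sigma(r_i)\quad\text{for every opponent }i.
\end{equation}
The second condition reflects that an opponent cannot be a visitor of its own resources. The cost of the plan is $\sum_k\gamma_k\int_0^1(1-\pi_kt)P_{\vec\nu^k}(t)\,dt$, with $\pi_k$ computed from the home rules.

\begin{lemma}\label{lem:plan}
Every profile in which each opponent visits at most one resource yields a plan that costs at most $e^{\eps}/(1-\eps)$ times as much. Every plan can be converted in polynomial time to a profile that costs at most $e^{2\eps}/(1-\eps)$ times as much.
\end{lemma}
\begin{proof}
We use two elementary facts. First, $e^{-y}\le1-(1-\eps)y$ for $y\in[0,\eps]$. Second, for any $P\ge0$ and $\pi\in[0,1]$, a change of variable gives
\begin{equation}\label{eq:thin}
\int_0^1(1-\pi t)P((1-\eps)t)\,dt\le\frac1{1-\eps}\int_0^1(1-\pi t)P(t)\,dt.
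\end{equation}

Given a profile, round each visiting probability $r$ down to $\hat r\in\mathcal{R}$. Let $\vec\nu^k$ be the sum of $\vec\sigma(\hat r)$ over the visitors of $k$, and let each home rule abstain in place of visiting. Then \eqref{eq:plan} holds. If $r\ge\eps$, we have $1-\hat rt\le1-(1-\eps)rt$. If $r<\eps$, we have
\begin{equation}
(1-a_0t)^{\hat r/a_0}\le e^{-\hat rt}\le e^{\eps/m}\big(1-(1-\eps)rt\big).
\end{equation}
Multiplying over the visitors of $k$ and applying \eqref{eq:thin} proves the first claim.

Now take a plan. For each $l\ge1$, create $\nu^k_l$ slots at resource $k$. We fill them with distinct opponents having $r_i=a_l$, where opponent $i$ may not take a slot in $\cS_i$. A nonempty set of slots is adjacent to all these opponents, unless it lies in $\cS_i$ for one of them, in which case it is adjacent to all but that one. Hence \eqref{eq:plan} implies Hall's condition, and the slots can be filled.

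Next go through the resources in order. Assign to $k$ unused opponents with small $r_i$, for as long as the sum of their $r_i$ stays at most $a_0\nu^k_0$. By the first part of \eqref{eq:plan}, this sum ends up at least $a_0\nu^k_0-\eps$. Drop the observer of $k$ if it was assigned to $k$. The remaining opponents with small $r_i$ at $k$ satisfy
\begin{equation}
\prod_i(1-r_it)\le e^{2\eps}e^{-a_0\nu^k_0t}\le e^{2\eps}\big(1-(1-\eps)a_0t\big)^{\nu^k_0}.
\end{equation}

Each opponent follows its home rule. On abstaining it picks its assigned resource, or resource $1$ if it has none, which can only lower the cost. The product in \eqref{eq:h} is then at most $e^{2\eps}P_{\vec\nu^k}((1-\eps)t)$, and \eqref{eq:thin} proves the second claim.
\end{proof}

\subsection{The resources of one opponent}

Fix an opponent $i$, a value $r\in\mathcal{R}$ and a load $\vec\nu$. The \emph{block problem} is to split $\vec\nu$ among the resources in $\cS_i$, and to choose a home rule that abstains with probability at least $r$, so as to minimize the part of the cost that comes from $\cS_i$.

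\begin{lemma}\label{lem:block}
The block problem can be solved within a factor $1+\mathcal{O}(\eps)$ in the time stated in Lemma~\ref{lem:oracle}.
\end{lemma}
\begin{proof}
All sums and products over $k$ range over $\cS_i$. Let $\Gamma=\sum_k\gamma_k$, which we may assume is positive. For a given split, define
\begin{equation}
A_k=\gamma_k\int_0^1P_{\vec\nu^k}(t)\,dt,\qquad X_k=\frac{\gamma_kW_k}{E_k}\int_0^1tP_{\vec\nu^k}(t)\,dt,\qquad X=\max_kX_k.
\end{equation}
Since $P_{\vec\nu^k}$ is non-increasing, $\E\{X_k\}\le A_k/2$. Also, $\int_0^1P_{\vec\nu^k}=\E\{1/(1+Z)\}$ for a sum $Z$ of Bernoulli variables with $\E\{Z\}\le m-1$. Hence $\Gamma/m\le\sum_kA_k\le\Gamma$.

The cost is $\sum_kA_k$ minus the expectation of the $X_k$ that is picked. The best home rule picks the largest $X_k$ on the upper $1-r$ fraction of the distribution of $X$. Its cost is
\begin{equation}\label{eq:J}
J=\sum_kA_k-\int_0^\infty\min\{1-r,\Pr\{X>y\}\}\,dy\ \ge\ \frac12\sum_kA_k.
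\end{equation}

To obtain a rational rule, bisect to find $y_-<y_+\le y_-+\eps\Gamma/m$ with $\Pr\{X>y_+\}\le1-r\le\Pr\{X>y_-\}$. Mix these two thresholds so as to abstain with probability exactly $r$. This costs at most $J+\eps\Gamma/m\le(1+2\eps)J$, and the resulting $\pi_k$ are exactly computable. It remains to find a good split.

By trying $\Lambda=\Gamma,\Gamma/2,\dots$, which takes $\mathcal{O}(\log m)$ trials, we may assume that an optimal split has $\Lambda/2\le\sum_kA_k\le\Lambda$. For any split and $j\in[1:1/\eps^2]$, define
\begin{equation}
C_k=A_k-\E\{(X_k-\Lambda/\eps)_+\}\in[A_k/2,A_k],\qquad\phi_j=\prod_k\Pr\{X_k\le j\eps\Lambda\}.
\end{equation}
We claim that every split with $\sum_kA_k\le2\Lambda$ satisfies
\begin{equation}\label{eq:signature}
\Big|J-\sum_kC_k+\eps\Lambda\sum_j\min\{1-r,1-\phi_j\}\Big|\le2\eps\Lambda.
\end{equation}
Indeed, $\sum_k\E\{X_k\}\le\Lambda$. For $y\ge\Lambda/\eps$, the sum $u(y)=\sum_k\Pr\{X_k>y\}$ is therefore at most $\eps\le1-r$. By independence, $(1-\eps)u(y)\le\Pr\{X>y\}\le u(y)$. So the integral in \eqref{eq:J} over this range is within $\eps\Lambda$ of $\sum_k(A_k-C_k)$. On $[0,\Lambda/\eps]$, the integrand is monotone with values in $[0,1]$, so its Riemann sum with step $\eps\Lambda$ has error at most $\eps\Lambda$. This proves \eqref{eq:signature}.

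Now run a dynamic program over the resources of $\cS_i$. Its state consists of the load used so far and the $1/\eps^2$ partial products for the $\phi_j$. After each multiplication, the products are rounded down to multiples of $\eps^2/n$. For each state, keep a partial split with the least $\sum_kC_k$. There are $(mn/\eps)^{\mathcal{O}(1/\eps^2)}$ states.

Let the optimal split have cost $J^*$, and consider the split stored at its final state. The stored $\sum_kC_k$ is at most that of the optimal split, and hence at most $\Lambda$. So the stored split has $\sum_kA_k\le2\Lambda$. Its $\phi_j$ are within $\eps^2$ of those of the optimal split. Applying \eqref{eq:signature} to both splits, its cost is at most $J^*+5\eps\Lambda\le(1+20\eps)J^*$, where we used $J^*\ge\Lambda/4$. We evaluate the rational home rule of every stored split with total load $\vec\nu$, and return the best.
\end{proof}

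\subsection{Combining the blocks}

Apply Lemma~\ref{lem:block} to every triple $(i,r,\vec\nu)$, allowing only $\vec\nu=\vec0$ when $\cS_i$ is empty. The resources in $\cS_1\cup\mathcal{C}$ have $\pi_k=0$, so the cost of each depends only on its own load.

For each candidate $\bar{\vec\nu}$, run a dynamic program over the opponents and then over these remaining resources. Its state consists of the sum of the $\vec\sigma(r_i)$ and the sum of the loads chosen so far. The second part of \eqref{eq:plan} is checked block by block. The first part, and the equality $\sum_i\vec\sigma(r_i)=\bar{\vec\nu}$, are checked at the end. Costs are non-negative and add over blocks, so the best plan found is within a factor $1+\mathcal{O}(\eps)$ of the best plan. Lemma~\ref{lem:plan} converts it to the required profile, and \eqref{eq:h} gives $\vec h$.

\section{Proof of Theorem~\ref{thm:nofptas}}\label{app:nofptas}

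Since the error is relative, we do not normalize the rewards here. It is NP-hard to compute the least number $K^*$ of uncut edges over all cuts of a cubic graph~\cite{Yan78}. Take two disjoint copies of the graph, with $n$ vertices and $L=3n/2$ edges in total. For a set $\mathcal{T}$ of $n/2$ vertices, let $e(\mathcal{T})$ count the edges inside it. By regularity, $e(\mathcal{T})=e(\mathcal{T}^c)$. Hence $\min_{\mathcal{T}}e(\mathcal{T})=K^*$, where the minimum is attained by taking opposite sides of an optimal cut in the two copies.

\subsubsection*{The game}
There is one resource for each vertex. Player $2$ observes all rewards. Player $1$ and $n/2$ further opponents observe nothing. Let
\begin{equation}
\kappa=\frac{1}{2(L+1)},\qquad\lambda=\frac{\kappa^2}{L},\qquad\beta=\frac{\lambda}{200n^3},\qquad\Delta=\frac{2\lambda\beta^2}{3n}.
\end{equation}
Set $\Pr\{W_k>y\}=\beta t_k(y)$, where $t_k=1$ on $[0,1)$ and $t_k=0$ on $[2,\infty)$. Divide $[1,2)$ into $L$ equal intervals, one for each edge. On the $l$-th interval, let $t_k=1-l/(L+1)$. If $k$ is an endpoint of edge $l$, add $\kappa$ on the first half of this interval and subtract $\kappa$ on the second half.

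Each $t_k$ is a non-increasing step function, so $W_k$ has finite support in $\{0\}\cup[1,2]$. We have $E_k=3\beta/2$. For $j\ne k$, the integral $\int t_jt_k$ equals $C_0+\lambda$ if $j$ and $k$ are adjacent and $C_0$ otherwise, where $C_0$ depends only on $L$.

\subsubsection*{Lower bound on $f^{\mathrm{opt}}$}
Let player $1$ choose uniformly. By multilinearity, we may assume that the uninformed opponents are deterministic, with $n_k$ of them on resource $k$. Put $d_k=\frac1{1+n_k}-\frac1{2+n_k}$. Player $2$ does the most harm by picking the largest $d_kW_k$. By the Bonferroni inequalities, $n$ times the utility of player $1$ is then
\begin{equation}\label{eq:bonf}
\sum_k\frac{E_k}{1+n_k}-\E\{\max_kd_kW_k\}=\sum_k\frac{E_k}{2+n_k}+\sum_{j<k}\E\{\min\{d_jW_j,d_kW_k\}\}-R,
\end{equation}
where $0\le R\le n^3\beta^3$.

Suppose that the uninformed opponents occupy a set $\mathcal{T}$ of $n/2$ distinct resources. Then $d_k=1/6$ on $\mathcal{T}$ and $d_k=1/2$ elsewhere. A pair on the same side contributes $d_k\beta^2\int t_jt_k$, and a pair on opposite sides contributes $\beta^2/4$. So \eqref{eq:bonf} equals $nv(e(\mathcal{T}))-R$, where
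\begin{equation}
v(K)=\frac{5\beta}{8}+\frac{\beta^2}{n}\bigg(\frac{2C_0}{3}\binom{n/2}{2}+\frac{n^2}{16}\bigg)+\Delta K.
\end{equation}
If instead some $n_k\ge2$, the left side of \eqref{eq:bonf} is at least $\sum_kE_k/(2+n_k)\ge5n\beta/8+\beta/8$. This exceeds $nv(K^*)$, because each pair contributes at most $\beta^2$. Hence $f^{\mathrm{opt}}\ge v(K^*)-n^2\beta^3$.

\subsubsection*{Upper bound on $f^{\mathrm{opt}}$}
Recall that the opponents may share randomness. In both strategies below, the uninformed opponents occupy a random set of $n/2$ resources, and player $2$ picks the largest $d_kW_k$ for that set. In particular, player $2$ picks $k$ whenever $W_k$ is the only nonzero reward. So if $k$ is occupied with probability $1/2+y_k$, the utility of $k$ for player $1$ lies in
\begin{equation}\label{eq:marginal}
\Big[\frac{5\beta}{8}-\frac{\beta y_k}{4},\ \frac{5\beta}{8}-\frac{\beta y_k}{4}+n\beta^2\Big].
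\end{equation}

In the first strategy, the set is an optimal $\mathcal{T}$ or its complement, with equal probability. Let $u_k$ be the utility of $k$, and let $\bar u$ be the average of the $u_k$. By \eqref{eq:bonf} and \eqref{eq:marginal}, we have $5\beta/8\le\bar u\le v(K^*)$ and $|u_k-\bar u|\le n\beta^2$.

In the second strategy, take $y_k=(u_k-\bar u)/(2n\beta^2)$. Such a random set exists, since the marginals lie in $[0,1]$ and sum to $n/2$. By \eqref{eq:marginal}, the utility of $k$ is at most $\bar u-(u_k-\bar u)/(8n\beta)+n\beta^2$.

Mix the two strategies with weights proportional to $1$ and $8n\beta$. Every resource then has utility at most $\bar u+8n^2\beta^3$. Together with the lower bound, this gives
\begin{equation}
|f^{\mathrm{opt}}-v(K^*)|\le8n^2\beta^3<\Delta/10.
\end{equation}
Since $f^{\mathrm{opt}}\le1$ and $1/\Delta$ is polynomial in $n$, approximating $f^{\mathrm{opt}}$ with $\eps=\Delta/20$ determines $K^*$.

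\subsubsection*{Finding a strategy}
To decide whether $K^*\le K$ for an integer $K\in[0:L]$, add $\lceil20m/\Delta\rceil$ unobserved resources with the constant reward $v_0=v(K+1/2)$. Keep writing $f^{\mathrm{opt}}$ for the value of the original game. Then $|f^{\mathrm{opt}}-v_0|\ge0.4\Delta$, and $f^{\mathrm{opt}}<v_0$ exactly when $K^*\le K$.

Choosing uniformly among the new resources guarantees at least $v_0-\Delta/20$. So the new optimal value is at least $\max\{f^{\mathrm{opt}},v_0\}-\Delta/20$. A strategy that puts probability $\mu$ on the new resources guarantees at most $\mu v_0+(1-\mu)f^{\mathrm{opt}}$. With $\eps=\Delta/20$, a $(1-\eps)$-optimal strategy therefore has $\mu\ge3/4$ if $K^*\le K$, and $\mu\le1/4$ otherwise. This completes the proof.

\end{document}
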